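\documentclass[reqno]{amsproc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\pst}[1]{\mathrm{pst}(#1)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lw}[1]{o[{\prec}\,#1]}
\newcommand{\lwe}[1]{o[{\preceq}\,#1]}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand{\theenumi}{(\alph{enumi})}

\begin{document}

\title[How large must a hidden variable be?]{How large must a hidden variable be?\\ Optimal finite models on arbitrary causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fritz has shown that every classical correlation on a directed acyclic graph can be approximated by one whose hidden variables, which live on the edges, take finitely many values. We determine how many values are needed. For every graph and every edge $e$, the worst case at accuracy $\eps$ is $\eps^{-\kappa(e)}$ values on $e$, up to logarithmic factors and however many outcomes the events have. The exponent $\kappa(e)$ is the value of an explicit linear program. It is at most $1$ on edges leaving a source, it is $2$ for the memory in a sequential Bell scenario, and it can be any rational number $\geq 1$.

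On graphs with unique directed paths, a single model attains all the exponents at once. Our models reproduce exactly every probability that exceeds $\eps$. The same constructions give exact models of size polynomial in the number of joint outcomes that occur.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Fritz's extension of Bell scenarios to arbitrary causal structures~\cite{Fri2}, an experiment is described by a directed acyclic graph $G$. Every node is an event with an observed outcome. A joint distribution of the outcomes is classical if it can be produced by passing hidden variables along the edges and processing them at the nodes. The central result about such distributions is an approximation theorem~\cite[Theorem~4.4]{Fri2}: \textit{for every classical correlation $P$ and every $\eps>0$, there is a classical correlation $P'$ on the same graph whose hidden variables take finitely many values and whose probabilities all differ from those of $P$ by less than $\eps$.} The theorem gives no bound on the number of values.

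Such bounds have since been found for hidden variables without parents, or \textit{sources}. Let $D$ be the number of joint outcomes. Rosset, Gisin and Wolfe~\cite{RGW} showed that about $D$ values per source suffice even for an exact model; see~\cite{Fraser,ZTB} for versions in causal inference. Uchibori, Zheng, Anshu and Sikora~\cite{UZAS}, who also allow inputs and other resources, showed that $O(r^2\eps^{-2}\log D)$ values for each of $r$ sources give accuracy $\eps$. An edge in the interior of the graph is a different matter. Its variable is a message or a memory, and its distribution cannot be changed independently of the rest of the model. The results just quoted bound it only by letting it carry all the sources in its past. Other questions about the size of such variables are treated in~\cite{ZWS,BFK}, but we know of no sharp bounds for general graphs.

This paper makes three contributions.
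\begin{enumerate}
\item We make the approximation theorem quantitative and uniform in the outcome sets, and make it exact on all probabilities larger than $\eps$. For sources, the bound is $2/\eps$, independently of $r$ and $D$.
\item For every edge of every graph, we find the optimal power of $1/\eps$ and prove a matching lower bound.
\item We obtain exact models whose size is governed by the support of $P$ instead of $D$. Unlike a source, an interior edge can need far more values than the support has elements.
\end{enumerate}

\subsection*{Summary and statement of results.}

For an edge $e$ of $G$, let $N_e(\eps)$ be the least $N$ with the following property: every classical correlation on $G$, with any finite outcome sets, is within $\eps$ at every joint outcome of a correlation that has a finite model with at most $N$ values on $e$.

\begin{thm}\label{main}
Let $\kappa(e)$ be the rational number of Definition~\ref{defkappa}. There is a constant $c>0$, depending only on $G$, such that for all $0<\eps\leq 1/2$,
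\[
\frac{\eps^{-\kappa(e)}}{c\,\log^{c}(1/\eps)}\;\leq\; N_e(\eps)\;\leq\; c\,\eps^{-\kappa(e)}\log(1/\eps).
\]
\end{thm}

Section~\ref{secclusters} introduces certain sets of events, called \textbf{clusters}, and uses them to define $\kappa(e)$ and an integer $\bar\kappa(e)\geq\kappa(e)$. The two agree on \textbf{multitrees}, the graphs with at most one directed path between any two nodes. These include the Bell, Popescu, bilocality, triangle and sequential scenarios discussed in~\cite{Fri2}. Proposition~\ref{examples} shows that every rational number $\geq 1$ is an exponent.

Section~\ref{secnormal} gives a normal form for classical correlations with one independent variable per cluster. In Section~\ref{secall}, we use it to construct a single model with at most $(3/\eps)^{\bar\kappa(e)}+1$ values on every edge $e$ (Theorem~\ref{simul}). For example, $9\eps^{-2}+1$ memory states suffice in a sequential Bell scenario with any number of parties, measurements and outcomes.

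Section~\ref{secone} lowers the exponent from $\bar\kappa(e)$ to $\kappa(e)$ on any chosen edge (Theorem~\ref{upper}), and Section~\ref{seclower} shows that it cannot be lowered further (Theorem~\ref{lower}). These two results together prove Theorem~\ref{main}. Appendix~\ref{app} contains two elementary lemmas.

\subsection*{Terminology and notation.}

A graph $G=(V,E)$ is always finite, directed and acyclic. As in~\cite{Fri2}, the causal past $\pst{v}$ consists of $v$ and its ancestors, the outcome $o[v]$ lies in a finite set $O_v$, and $o[W]=(o[w])_{w\in W}$. A \textbf{model} consists of a measurable space $X_e$ for each edge, carrying a hidden variable $\lambda_e$, and a conditional distribution for each node, called its gate. It produces the \textbf{classical correlation}
\[
P(o[V])=\int_{\lambda_E}\prod_{v\in V}P\big(o[v]\,\lambda_{\mathrm{out}(v)}\,\big|\,\lambda_{\mathrm{in}(v)}\big).
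\]
The model is \textbf{finite} if all $X_e$ are finite.

A \textbf{root} is a node without parents. We write $R$ for the set of roots, $r=|R|$, and call $R_v=R\cap\pst{v}$ the \textbf{root set} of $v$. We put
\[
w\prec v\iff R_w\subsetneq R_v,\qquad\qquad w\preceq v\iff R_w\subseteq R_v .
\]
Neither relation requires $w$ to be an ancestor of $v$. For sets of nodes, $w\prec L$ and $L\prec M$ mean that the relation holds for all members. The tuple of all $o[w]$ with $w\prec v$ is $\lw{v}$, and $\lwe{v}$ and $\lw{L}$ are defined likewise. Logarithms are binary, and constants in $O(\cdot)$ depend only on $G$.

\subsection*{Limitations.}

We measure the error as in~\cite{Fri2}, separately at each joint outcome, and we do not determine the power of the logarithm in Theorem~\ref{main}. The number $N_e(\eps)$ concerns one edge at a time. Outside multitrees, the exponents need not be attainable together. In the diamond $s\to a\to v$, $s\to b\to v$, either edge into $v$ can be dropped, but not both. We leave the trade-offs between edges open.

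\section{Which events need to share a hidden variable?}\label{secclusters}

If $w\prec v$, then the roots of $v$ hold enough information to compute the outcome of $w$. Hidden information beyond outcomes will turn out to be needed only among events which cannot be ordered in this way.

\begin{defn}
Two nodes \textbf{overlap} if their root sets intersect and neither contains the other. For a root $i$, call two members of $\{v: i\in R_v\}$ adjacent if they overlap or have the same root set. The connected components are the \textbf{layers} of $i$. A \textbf{cluster} is a layer which is not properly contained in a layer of any root. A layer $L$ has \textbf{core} $A_L=\bigcap_{v\in L}R_v$ and \textbf{height} $\min_{v\in L}|R_v|$.
\end{defn}

Every node lies in a cluster, cores are nonempty, and $w\prec L$ implies $R_w\subseteq A_L$.

\begin{lem}\label{layers}
\begin{enumerate}
\item Distinct layers $L,M$ of a root $i$ satisfy $L\prec M$ or $M\prec L$. The lowest one is $\{v:R_v=\{i\}\}$, and it is a cluster.
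\item A layer $L$ is contained in a layer of each $j\in A_L$. Hence a cluster is a layer of every root in its core, and distinct clusters with a common node have disjoint cores.
\item Let $L\ni u$ and $M\ni w$ be clusters whose cores intersect. If $w\preceq u$, then $M=L$ or $w\prec L$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $v,v'\in L$ be adjacent and $w\in M$. Then $w$ is comparable with both under $\prec$, and it cannot lie strictly between them, so it lies on the same side of both. The first claim follows since $L$ and $M$ are connected. The nodes with root set $\{i\}$ form the lowest layer. It contains the node $i$, which lies in no layer of another root.

(b) $L$ is a connected subset of $\{v:j\in R_v\}$.

(c) By (b), $L$ and $M$ are layers of a common root, and $w\preceq u$ excludes $L\prec M$.
\end{proof}

\begin{lem}\label{pred}
To every cluster $L$ which is not the lowest layer of a root, one can assign a cluster $\pi(L)\prec L$ so that the following holds. For every cluster $L$ there is a root $j(L)\in A_L$ whose layers from $L$ downwards are exactly $L,\pi(L),\pi^2(L),\ldots$
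\end{lem}

\begin{proof}
Take $j\in A_L$, let $M$ be the layer of $j$ immediately below $L$, and let $\pi(L)$ be a cluster containing $M$. Then $A_{\pi(L)}\subseteq A_M\subseteq A_L$. For every $i\in A_{\pi(L)}$, both $\pi(L)$ and $L$ are therefore layers of $i$, and $\pi(L)\prec L$ because $M\prec L$. A node $w$ in a layer of $i$ strictly between them would satisfy $M\prec w\prec L$. It would then lie in a layer of $j$ strictly between $M$ and $L$, which is impossible. So $\pi(L)$ is immediately below $L$ for every root in $A_{\pi(L)}$. Iterating $\pi$ ends at the lowest layer of some root $j(L)$. Since the cores decrease along the way, $j(L)$ belongs to all of them.
\end{proof}

For a node $u$, let $\Pi_u$ be the partition of $R_u$ into the cores of the clusters containing $u$ and, if any roots are left over, one further part called the \textbf{remainder}.

\begin{lem}\label{witness}
Suppose that $|\Pi_u|\geq 2$.
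\begin{enumerate}
\item Let $L\ni u$ be a cluster and $L^\circ=\{u\}\cup\{w\in L:R_u\not\subseteq R_w\}$. Then $\bigcap_{w\in L^\circ}R_w=A_L$, and $L^\circ$ is connected under the overlap relation. Some node of $L^\circ$ overlaps $u$.
\item If $M$ is a cluster with $A_M\subseteq R_u$, then $u\in M$ or $M\prec u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The omitted root sets contain $R_u$, so they do not affect the intersection. Since $A_L\neq R_u$, we have $L^\circ\neq\{u\}$. From any $w\in L^\circ\setminus\{u\}$, follow a path of adjacent nodes of $L$ towards $u$, up to the first node $v$ with $R_u\subseteq R_v$. The preceding node $w'$ overlaps $v$. Hence $R_{w'}\not\subseteq R_u$, and $w'$ overlaps $u$. Steps between nodes with equal root sets can be skipped, since such nodes overlap the same nodes.

(b) As $M$ is a layer of a root in $R_u$, the only other possibility is $u\prec M$, and then $A_M=R_u$. Take $w$ overlapping $u$ and $j\in R_u\cap R_w$. Then $M$ is a layer of $j$ above the one containing $u$ and $w$. This gives $R_w\subseteq A_M=R_u$, a contradiction.
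\end{proof}

We can now define the exponents. Fix an edge $e=(u\to u')$ and put $U=R_u$. A node $v$ is \textbf{downstream} if $u'\in\pst{v}$. For such $v$, let
\[
C_v=\{i\in U:\text{every directed path from $i$ to $v$ uses $e$}\},\qquad C=C_{u'} .
\]
A path to $u'$ which avoids $e$ extends to such a path to $v$, so $C_v\subseteq C$. Let $D_e$ be the set of downstream nodes $v$ with $R_v\neq U$. We call $e$ \textbf{terminal} if $D_e=\emptyset$. An \textbf{allocation} is a vector $\alpha\in\mathbb{R}_{\geq0}^U$ which sums to $1$ on each core in $\Pi_u$ and vanishes on the remainder. We write $\alpha(B)=\sum_{i\in B}\alpha_i$.

\begin{defn}\label{defkappa}
If $C=\emptyset$, then $\kappa(e)=0$. Otherwise,
\[
\kappa(e)=1+\min_{\alpha}\;\max\big\{\alpha(C_v\setminus A)\;:\;v\in D_e,\ A\in\Pi_u,\ A\cap C\neq\emptyset\big\},
\]
where $\alpha$ ranges over all allocations and $\max\emptyset=0$. We also put $\bar\kappa(e)=1$ if $e$ is terminal, and $\bar\kappa(e)=|\Pi_u|$ otherwise.
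\end{defn}

This is a linear program with integer coefficients, so $\kappa(e)$ is rational. It can be read in units of $\log(1/\eps)$ bits. Each cluster shares one unit of hidden information, and $\alpha$ says at which roots this is generated. The portion generated in $C_v$ must cross $e$ to reach $v$. One more unit is needed for outcomes which have already occurred. If these come from the part $A$, they take the place of the hidden information of $A$.

\begin{prop}\label{examples}
\begin{enumerate}
\item Always $\kappa(e)\leq\bar\kappa(e)\leq\max(1,r-1)$. On a multitree, $\kappa(e)=\bar\kappa(e)$.
\item Consider a sequential Bell scenario~\cite{GWCAN}: a source $s$ feeds at least two chains of measurements, and each measurement has its own root as a setting. Every edge between consecutive measurements has $\kappa(e)=2$.
\item Every rational number $\geq1$ occurs as $\kappa(e)$. The value $r-1$ occurs with $r$ roots for each $r\geq3$.
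\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $\alpha(C_v\setminus A)\leq|\Pi_u|-1$, and $|U|\leq r-1$ if $e$ is not terminal. On a multitree, $C_v=U$ for all downstream $v$. Equality then holds when $A$ is the remainder, or any core if there is no remainder.

(b) Measurements in different chains overlap, so all measurements form one layer of $s$. The layers of a setting are single nodes. For a measurement $u$, the partition $\Pi_u$ thus consists of the core $\{s\}$ and a remainder. The graph is a multitree, and the edges in question are not terminal.

(c) A single edge has exponent $1$. For $m,p\geq1$, take roots $j$, $t$ and $i_{k,a}$ with $1\leq k\leq m$ and $1\leq a\leq p$, and put $A_k=\{i_{k,1},\ldots,i_{k,p}\}$. Let $u$ have the parents $\{j\}\cup\bigcup_kA_k$, let $u'$ have the parent $u$, and let $w_k$ have the parents $A_k\cup\{t\}$. Let $v_a$ have the parents $u'$, $t$ and all $i_{k,b}$ with $b\neq a$. The clusters containing $u$ are the sets $\{u,u',w_k\}$, with cores $A_k$, and the remainder is $\{j\}$. Moreover $C=U$ and $C_{v_a}=\{j,i_{1,a},\ldots,i_{m,a}\}$. Every allocation has $\sum_a\alpha(C_{v_a})=m$, so the uniform one is optimal and $\kappa(u\to u')=1+m/p$. For $p=1$, this equals $r-1$.
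\end{proof}

\section{Classical correlations as cluster models}\label{secnormal}

A \textbf{root model} consists of independent finite random variables $\omega_i$, $i\in R$, such that each $o[v]$ is a function of $\omega_{R_v}$. Forwarding these variables along the edges turns it into a finite model. The following converse is essentially the theorem of~\cite{RGW}. We include the argument because our hidden variables may live on arbitrary measurable spaces.

\begin{prop}\label{rootmodel}
Every classical correlation has a root model.
\end{prop}

\begin{proof}
In a finite model, the gate at $v$ is a function of its inputs and of an independent random table, which lists an output for every input. Assigning this table to a root in $R_v$ gives a root model. In a root model, $P$ is a convex combination of the distributions obtained by fixing $\omega_i$. By Carath\'eodory's theorem, one $\omega_i$ after another can be reweighted to take at most $D=\prod_v|O_v|$ values. The correlations with such root models form a compact set, as there are finitely many choices of functions and a compact set of weights. By the approximation theorem quoted in the introduction, this set contains every classical correlation.
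\end{proof}

A \textbf{cluster model} consists of independent finite random variables $\xi_L$, one for each cluster, and equations
\begin{equation}\label{cluster}
o[v]=g_v\big(\lw{v},(\xi_L)_{L\ni v}\big).
\end{equation}
If each $\xi_L$ is generated at roots in $A_L$, this is a root model, by induction on $|R_v|$.

\begin{thm}\label{normal}
Every classical correlation has a cluster model.
\end{thm}

The use of $\lw{v}$ as an argument corresponds to the edge-adding rule of~\cite{HLP}. The resampling step in the proof is a form of the face splitting of Evans~\cite{Evans}, extended in~\cite{AWS}. What has to be shown is that this step can be repeated until only clusters are left.

\begin{proof}
Consider systems of equations like~\eqref{cluster} in which each independent variable has a \textit{scope}, the set of nodes allowed to use it. We start from a root model and treat the layers in order of non-increasing height. At all times, the scope of $\omega_i$ will be the union of the untreated layers of $i$, and each treated layer $M$ will have a variable $\xi_M$ with scope $M$.

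Let $L$ be the next layer, $B$ the set of roots of which $L$ is a layer, and $W$ the union of the layers of these roots below $L$. Then $W\prec L$, and only nodes in $W\cup L$ use $\omega_B$.

We claim that every other variable whose scope meets $W$ has all of $L$ in its scope. The treated layers of roots in $B$ lie above $L$ and do not meet $W$. So the scope in question contains a layer $M$ of a root $j\notin B$ together with a node $w\in M\cap W$. Choose $i\in B\cap R_w$. Since $j\in R_w\subseteq A_L$, Lemma~\ref{layers}(b) gives a layer $M'\supseteq L$ of $j$, and $M'\neq L$ because $j\notin B$. If $M\neq M'$, then $w\prec M'$ and so $i\in A_{M'}$. Then $M'$ is contained in a layer of $i$, which can only be $L$, a contradiction. Hence $M=M'\supseteq L$.

Fix a joint outcome $a$ and values for all variables other than $\omega_B$. Let $F_W$ and $F_L$ be the sets of values of $\omega_B$ for which $a$ satisfies the equations at $W$ and at $L$, respectively. By the claim, $F_W$ depends only on $a[{\prec}\,L]$ and on variables available to all of $L$. For each value of these arguments, draw an independent sample of $\omega_B$ conditioned on $F_W$, or an arbitrary value if $\Pr(F_W)=0$. Let $\xi_L$ be the table of these samples, and let the nodes of $L$ use its appropriate entry in place of $\omega_B$. Both before and after this change, the equations at $W\cup L$ hold with probability $\Pr(F_W)\Pr(F_L\mid F_W)$. The other equations do not involve $\omega_B$, so $P(a)$ is unchanged.

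At the end, the $\omega_i$ have empty scope. We merge each $\xi_M$ into the variable of a cluster containing $M$.
\end{proof}

\section{Finite approximations on all edges at once}\label{secall}

Fix a classical correlation $P$ and $0\leq\eps<1$. To treat exact and approximate models together, put
\[
K=3/\eps\quad\text{if }\eps>0,\qquad\qquad K=|\supp P|\quad\text{if }\eps=0 .
\]

\begin{defn}
We write $P'\equiv_\eps P$ if $\max(P'(a),\eps)=\max(P(a),\eps)$ for all joint outcomes $a$.
\end{defn}

This implies $|P'(a)-P(a)|\leq\eps$, with $P'(a)=P(a)$ whenever $P(a)>\eps$. For $\eps=0$ it means $P'=P$. Since it is an equivalence relation, errors will not accumulate.

A value of $o[W]$ is \textbf{heavy} if its probability exceeds $\eps$, and \textbf{light} otherwise. There are at most $K$ heavy values, and a subtuple of a heavy value is heavy. A partition of $\prod_{w\in W}O_w$ into cells is \textbf{admissible} if each cell is a single heavy value or has probability at most $\eps$.

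\begin{lem}\label{cells}
Let $W_0\subseteq W\subseteq V$.
\begin{enumerate}
\item There is an admissible partition such that $y=o[W_0]$ is constant on each cell and all extensions of a light $y$ form one cell. The number of cells of positive probability with heavy $y$ is at most $2/\eps$ if $\eps>0$, and at most $K$ if $\eps=0$.
\item Let $\tilde o[V]$ be jointly distributed with $o[V]$. Suppose that $\tilde o[W]$ and $o[W]$ always lie in the same cell of an admissible partition, and that $\tilde o[V]=o[V]$ whenever $o[W]$ is heavy. Then their distributions are equivalent under $\equiv_\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a heavy $y$, start with its extensions as singletons, and merge two cells as long as their union has probability at most $\eps$. Afterwards, any two cells have total probability above $\eps$. For $\eps>0$, there are hence at most $2P(y)/\eps$ cells, a bound which also holds if only one is left. For $\eps=0$, the claim is immediate.

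(b) If $a[W]$ is heavy, the events $o[V]=a$ and $\tilde o[V]=a$ coincide. Otherwise both force $o[W]$ into the cell of $a[W]$, which has probability at most $\eps$.
\end{proof}

Fix a default outcome for every node. In each cell from (a), choose a representative, taking default outcomes on $W\setminus W_0$ if $y$ is light. The \textbf{rounding} of $o[W\setminus W_0]$ is the restriction to $W\setminus W_0$ of the representative of the cell of $o[W]$. It takes at most $K+1$ values with positive probability. Substituting it for $o[W\setminus W_0]$ keeps $o[W]$ in its cell.

The next lemma applies the Carath\'eodory argument of~\cite{RGW} to cells, separately for each $y$.

\begin{lem}\label{reduce}
Let $o[V]$ be a function of independent finite variables $\xi$ and $\zeta$, with $y=o[W_0]$ a function of $\zeta$ alone. Without changing the class of the distribution under $\equiv_\eps$, one can replace $\xi$ by $\varphi(y,\xi')$, where $\xi'$ is a new independent variable with at most $K$ values. The number $n(y)$ of values of $\varphi(y,\cdot)$ satisfies
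\begin{equation}\label{budget}
\sum_{y\ \mathrm{heavy}}n(y)\leq K ,
\end{equation}
where heaviness may refer to any distribution in this class.
\end{lem}

\begin{proof}
Take the cells of Lemma~\ref{cells}(a) with $W=V$. For a heavy $y$, the distribution of the cell given $y$ is the average over $\xi$ of its distributions given $y$ and $\xi$. By Carath\'eodory's theorem, the same average is obtained from weights on no more values of $\xi$ than there are cells of positive probability extending $y$. For a light $y$, use a single value. Drawing the replacement of $\xi$ with these $y$-dependent weights preserves the probability of every cell, and hence the class.

For $\eps>0$, the values which are heavy at present contribute at most $2/\eps$ to~\eqref{budget}, and at most $1/\eps$ others contribute $1$ each. For $\eps=0$, the class contains only one distribution, and the bound is that of Lemma~\ref{cells}(a). Finally, realize the weights for each $y$ by cutting $[0,1]$ into intervals. There are $\sum_y(n(y)-1)\leq K-1$ cuts in total. Let $\xi'$ be the interval of the common refinement in which a uniform point falls.
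\end{proof}

Applying this with $W_0=\emptyset$ to each variable of a root model in turn, and using the count of cells in Lemma~\ref{cells}(a), gives the bound for sources.

\begin{cor}
For $\eps>0$, some $P'\equiv_\eps P$ has a root model in which every $\omega_i$ takes at most $2/\eps$ values.
\end{cor}

For interior edges, we apply the lemma to clusters instead of roots.

\begin{thm}\label{simul}
Some $P'\equiv_\eps P$ has a model with
\[
|X_e|\leq K^{\bar\kappa(e)}+1\qquad\text{for all }e\in E,
\]
in which all gates except those at the roots are deterministic.
\end{thm}

\begin{proof}
\textit{Step 1: reducing the cluster variables.} Take a cluster model and treat the clusters in order of non-increasing height. At $L$, apply Lemma~\ref{reduce} to $\xi_L$ and $y_L=\lw{L}$, replacing $\xi_L$ by $\sigma_L=\varphi_L(y_L,\xi'_L)$. Then, if $\pi(L)$ is defined, regard $\xi'_L$ as a further component of $\xi_{\pi(L)}$, which is treated later. The lemma applies because the components of $\xi_L$ enter only the equations at $L$ and at clusters $M\succ L$, so that $y_L$ does not depend on $\xi_L$.

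In the end, the $\sigma_L$ of the lowest layers are independent, every other $\sigma_L$ is a function of $y_L$ and $\sigma_{\pi(L)}$, and $o[v]$ is a function of $\lw{v}$ and $(\sigma_L)_{L\ni v}$. From now on, $o[V]$ and heaviness refer to this system. By~\eqref{budget}, the pair $(y_L,\sigma_L)$ has at most $K$ values with $y_L$ heavy.

\textit{Step 2: states.} Define
\[
\mu_u=\begin{cases}\big(\lw{u},(\sigma_L)_{L\ni u}\big)&\text{if $\lw{u}$ is heavy,}\\ \bot&\text{otherwise.}\end{cases}
\]
A state other than $\bot$ determines $\lwe{u}$, since nodes with equal root sets lie in the same clusters. We claim that there are at most $K^{|\Pi_u|}$ such states. If $\Pi_u$ has a remainder, count one factor $K$ for $\lw{u}$ and one for each $\sigma_L$. If it has none, let $w\prec u$. The core of any cluster containing $w$ meets the core of some cluster $L\ni u$. By Lemma~\ref{layers}(c), either $o[w]$ is part of $y_L$ for some $L\ni u$, or every cluster containing $w$ contains $u$. By induction on $|R_w|$, the pairs $(y_L,\sigma_L)$ with $L\ni u$ therefore determine $\mu_u$. This proves the claim.

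\textit{Step 3: computing the states locally.} A root lies only in its lowest layer and samples its own state. Let $v$ be any other node. If a parent has state $\bot$, then $\mu_v=\bot$. Otherwise $v$ learns $\lw{p}$ from the state of each parent $p$. Go through the nodes $w\preceq v$ which satisfy $w\prec p$ for no parent $p$, in order of non-decreasing $|R_w|$, so that $\lw{w}$ is already known. For a cluster $L\ni w$, choose a parent $p$ with $j(L)\in R_p$. The layer of $j(L)$ containing $p$ is not above $L$. By Lemma~\ref{pred}, it is $\pi^t(L)$ for some $t\geq0$. Thus $\mu_p$ contains $\sigma_{\pi^t(L)}$, which together with $\lw{w}$ determines $\sigma_L$. Doing this for all $L\ni w$ yields $o[w]$. Since $v$ is one of the nodes $w$, the states of its parents determine $\mu_v$.

\textit{Step 4: the model.} Call a node terminal if it is the target of a terminal edge. All edges leaving such a node are terminal. For each root set $U=R_u$, put $W=\{w:w\preceq u\}$ and let $W\setminus W_0$ consist of the terminal nodes with root set $U$. Let $\tau_U$ be the rounding of their outcomes. It is a function of $\mu_u$, and consists of default outcomes if $\mu_u=\bot$.

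An edge leaving $u$ carries $\tau_{R_u}$ if it is terminal, and $\mu_u$ otherwise. A terminal node $v$ receives $\tau_{R_v}$, outputs its own entry and passes $\tau_{R_v}$ on. Any other node $v$ receives the states of all its parents and computes $\mu_v$. It outputs $o[v]$ if $\mu_v\neq\bot$, and its default outcome otherwise. The sizes of the $X_e$ are as claimed.

To compare these outputs with $o[V]$, make the changes for one root set $U$ at a time, in order of non-increasing size. When $U$ is reached, $o[W]$ is still unchanged. Merge those cells of $o[W]$ which share the same light value of $\lw{u}$. The resulting partition is admissible, the change keeps $o[W]$ in its cell, and it does nothing if $o[W]$ is heavy. By Lemma~\ref{cells}(b), each change preserves the class under $\equiv_\eps$.
\end{proof}

\section{Finite approximations on a single edge}\label{secone}

If some roots can bypass $e$, then downstream nodes already know part of what they need, and different nodes know different parts. To exploit this, we spread each cluster variable over the roots of its core. We then encode by graph colouring, as in zero-error coding with side information~\cite{Wits}.

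\begin{thm}\label{upper}
For every edge $e$, some $P'\equiv_\eps P$ has a finite model with $|X_e|=O\big(K^{\kappa(e)}\log(2K)\big)$.
\end{thm}

\begin{proof}
We use the notation of Definition~\ref{defkappa}. If $C=\emptyset$, a root model can be realized without using $e$. If $C\neq\emptyset$ and $\bar\kappa(e)=1$, Theorem~\ref{simul} applies. So assume that $C$ and $D_e$ are nonempty and $|\Pi_u|\geq2$. Fix an optimal allocation $\alpha$.

\textit{Step 1: placing the randomness.} Take a cluster model and apply Lemma~\ref{reduce} to each cluster. This gives a cluster model in which $\xi_L$ has at most $K$ values and enters only through $\sigma_L=\varphi_L(y_L,\xi_L)$, where $y_L=\lw{L}$. From now on, $o[V]$ and heaviness refer to this model.

Let $L_1,\ldots,L_m$ be the clusters containing $u$ whose cores $A_1,\ldots,A_m$ meet $C$. Write $y_k$, $\sigma_k$ and $n_k$ for their data. For every other cluster $L$, generate $\xi_L$ at one root of $A_L$, chosen outside $U$ if possible. For each $k$ and each value of $y_k$, put
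\[
T_k(y_k)=\prod_{i\in A_k}\big\{1,\ldots,\lceil n_k(y_k)^{\alpha_i}\rceil\big\}.
\]
This set has at least $n_k(y_k)$ elements. By Lemma~\ref{alias}, the distribution of $\sigma_k$ for this $y_k$ is an equal mixture of distributions on at most two points, labelled by $T_k(y_k)$. So $\sigma_k$ can be produced from $y_k$, a uniform $t_k\in T_k(y_k)$, and a bit $b_k$ whose bias depends on $y_k$ and $t_k$. Let the root $i\in A_k$ draw the $i$-th digit of $t_k$, in the form of a table indexed by $y_k$. Let one root of $A_k$ draw a table of bits indexed by $(y_k,t_k)$. The distribution of $o[V]$ depends only on the distributions of the $\varphi_L(y,\xi_L)$ for each fixed $y$, so it has not changed.

We now have a root model. Every node forwards everything it knows along all edges other than $e$. Nodes which are not downstream, such as $u$, receive all their root variables and output $o[v]$. A downstream node $v$ receives $\omega_{R_v\setminus C_v}$ and the message on $e$.

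\textit{Step 2: what has to be sent.} Put $Y=\lwe{u}$. We claim that a node $v\in D_e$ can compute $o[v]$ if it also learns $Y$ and $\sigma_1,\ldots,\sigma_m$. Let $w\preceq v$ with $R_w\not\subseteq U$, and let $L\ni w$ be a cluster other than the $L_k$. If $A_L\not\subseteq U$, then $\xi_L$ was placed in $R_v\setminus U$. If $A_L\subseteq U$, then $u\in L$ by Lemma~\ref{witness}(b), and so $A_L\cap C=\emptyset$. In both cases $v$ knows $\xi_L$. The claim follows by induction on $|R_w|$.

Let $W=\{w:w\preceq u\}$, and let $W\setminus W_0$ consist of its downstream nodes. If $Y$ is light, $u$ sends the rounding of $o[W\setminus W_0]$. These nodes output it, and the nodes of $D_e$ output default outcomes. This takes at most $K+1$ messages. If $Y$ is heavy, we will make all nodes output $o[V]$, so that Lemma~\ref{cells}(b) gives $P'\equiv_\eps P$.

For heavy $Y$, the message consists of $Y$, the bits $b=(b_k)_k$, and a colour of $t=(t_k)_k$. Note that $Y$ contains $y=(y_k)_k$. Each $v\in D_e$ knows the digits of $t$ outside $C_v$. They confine $t$ to a subset of $T(y)=\prod_kT_k(y_k)$, which we call a $v$-box. It is a product of sets of sizes
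\[
\beta_{v,k}=O\big(n_k(y_k)^{c_{v,k}}\big),\qquad\text{where}\quad c_{v,k}=\alpha(C_v\cap A_k)\in[0,1],\quad\sum_kc_{v,k}=\alpha(C_v).
\]
Here $n_k(y_k)\leq K$ by~\eqref{budget}. Suppose that $u$ and the downstream nodes know a set $S\ni t$ which meets every $v$-box in at most $z_v$ points. Greedy colouring of $S$ with $\sum_{v\in D_e}z_v$ colours gives different colours to any two points in a common box. The colour then reveals $t$, and hence $\sigma_1,\ldots,\sigma_m$, to every $v\in D_e$.

If $C$ meets the remainder of $\Pi_u$, then $\kappa(e)=1+\max_v\alpha(C_v)$. In this case $S=T(y)$ gives $O(K^{\kappa(e)})$ messages, and we are done.

\textit{Step 3: the case $C\subseteq\bigcup_kA_k$.} Now
\begin{equation}\label{kcov}
\kappa(e)=1+\max_{v,k}\big(\alpha(C_v)-c_{v,k}\big),
\end{equation}
and we have to use the information about $t$ which is contained in $Y$. Let $\gamma$ be the tuple of variables placed in $U\setminus\bigcup_kA_k$. It has $K^{O(1)}$ values and is known to $u$ and all downstream nodes. The encoding may therefore depend on $\gamma$, and it suffices to count messages for fixed $\gamma$.

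Let $w\preceq u$. By Lemma~\ref{layers}(c), either $o[w]$ is part of $y$, or each cluster containing $w$ is some $L_k$ or has its variable in $\gamma$. Hence $Y=\Phi(\gamma,y,b,t)$ for some function $\Phi$. We take
\[
S=\{t\in T(y):\Phi(\gamma,y,b,t)=Y\},\qquad \rho(\gamma,b,Y)=|S|/|T(y)| .
\]
We are still free to permute the labels of the mixture components within each $T_k(y_k)$. Choose these permutations independently and uniformly. There are $(2K)^{O(1)}$ tuples $(v,\gamma,b,Y)$ with $Y$ heavy, and $|T(y)|\leq(2K)^{O(1)}$. By Lemma~\ref{boxes} and a union bound, some choice of permutations achieves, for all these tuples,
\begin{equation}\label{zv}
z_v=O\Big(\rho(\gamma,b,Y)\prod_k\beta_{v,k}\;+\;\log(2K)\sum_k\prod_{l\neq k}\beta_{v,l}\Big).
\end{equation}
There are $O(1)$ choices of $v$ and $b$, so it remains to sum~\eqref{zv} over the at most $K$ heavy $Y$. By~\eqref{kcov}, the second term contributes $O(K^{\kappa(e)}\log(2K))$.

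For the first term, the densities $\rho$ of the $Y$ with a given $y$ add up to at most $1$. Put $c=\min_kc_{v,k}$ and $p(y)=\prod_k(n_k(y_k)/K)$. By~\eqref{budget}, the $p(y)$ add up to at most $1$ over the at most $K$ heavy $y$. Concavity of $p\mapsto p^c$ then bounds the contribution by a constant times
\[
\sum_{y\ \mathrm{heavy}}\prod_kn_k(y_k)^{c_{v,k}}\;\leq\;K^{\alpha(C_v)}\sum_{y\ \mathrm{heavy}}p(y)^c\;\leq\;K^{\alpha(C_v)+1-c}\;\leq\;K^{\kappa(e)} .\qedhere
\]
\end{proof}

\section{Correlations which need large hidden variables}\label{seclower}

We now construct a correlation for which every approximate model gives rise to an allocation. The nodes of a cluster output bits of a common string, at positions which overlapping nodes cannot predict. Their agreement forces the string to originate in the core. Locating a variable through perfect correlations is familiar from the triangle scenario~\cite{Fri1}. The final entropy estimate is of the kind used for the index function and for index coding~\cite{KNR,BBJK}.

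\begin{thm}\label{lower}
Let $e$ be an edge, $\ell$ a sufficiently large integer, and $\eps\leq2^{-\ell}\ell^{-3r-4}$. There is a classical correlation $P$ such that every finite model of a correlation $P'$ with $\max_a|P'(a)-P(a)|\leq\eps$ satisfies
\[
\log|X_e|\geq\kappa(e)\,\ell-O(1).
\]
\end{thm}

Choosing the largest $\ell$ allowed by $\eps$ gives the lower bound in Theorem~\ref{main}. We will use Fano's inequality in two forms. An $\ell$-bit string which can be guessed with error probability $O(1/\ell)$ has conditional entropy $O(1)$. An $\ell$-bit string within total variation distance $O(1/\ell)$ of uniform has entropy $\ell-O(1)$.

\begin{proof}
We may assume $C\neq\emptyset$. This time, let $L_1,\ldots,L_m$ be all the clusters containing $u$, with cores $A_1,\ldots,A_m$. Put $\delta=\ell^{-r-2}$. We define $P$ by the following root model. All random choices are independent, each item is written to its own register of the outcome, and unused registers contain zeros.
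\begin{itemize}
\item Every root $i$ outputs a uniform \textit{label} $q_i\in\mathbb{Z}_\ell$. For any node $w$, put $q_w=\sum_{i\in R_w}q_i$.
\item Every root $i\in U$ outputs a \textit{flag} $f_i\in\{0,1,\ldots,m,*\}$, where each nonzero value has probability $\delta$. If $f_i=*$, it also outputs a uniform $\ell$-bit string $Z_i$, and $u'$ outputs a copy of $Z_i$.
\item One root of $A_k$ draws a uniform string $S_k\in\{0,1\}^{\mathbb{Z}_\ell}$. Every node $w$ with $A_k\subseteq R_w$ outputs the bit $F_{w,k}=S_k(q_w)$.
\item If exactly one flag is nonzero and it equals $k$, then $u$ outputs all of $S_k$.
\end{itemize}
Only $O(\ell^r2^\ell)$ outcomes in the support have at most one nonzero flag, and they carry probability $1-O(\delta^2)$. So the total variation distance between $P$ and $P'$ is $O(\eps\ell^r2^\ell+\delta^2)=O(\delta^2)$. After conditioning on any vector $q$ of labels, it is $O(\eta)$ with $\eta=\delta^2\ell^r=\delta\ell^{-2}$. Given $q$, a particular nonzero value of one flag has probability at least $\delta/2$ under $P'$. Conditioning on it as well turns distances and error probabilities $O(\eta)$ into $O(\ell^{-2})$.

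Now take a finite model of $P'$. From here on, $q_i$, $f_i$, $Z_i$ and $F_{w,k}$ denote the contents of the registers in this model. Represent the gates by random tables as in Proposition~\ref{rootmodel}. Let $\theta$ collect the tables of the downstream nodes. Assign the table of every other node $z$ to a root in $R_z$, and let $\omega_i$ collect the tables assigned to $i$. If $w$ is not downstream, then $o[w]$ is a function of $\omega_{R_w}$. Likewise, $\lambda_e$ is a function of $\omega_U$. For a downstream $v$,
\begin{equation}\label{cut}
o[v]\ \text{ is a function of }\ \lambda_e,\ \omega_{U\setminus C_v}\ \text{ and }\ (\theta,\omega_{R\setminus U}).
\end{equation}
Indeed, $o[v]$ is determined by $\lambda_e$ and the tables of the nodes $z$ which reach $v$ without using $e$. If such a $z$ is not downstream, then the roots in $R_z$ also reach $v$ without using $e$.

Conditioning on labels and flags keeps $\theta$ and the $\omega_i$ independent, and a condition on $q_i$ or $f_i$ affects only $\omega_i$. Call $q$ \textit{quiet} if it vanishes on $U$. The conditional distribution of $\omega_U$ is the same for all quiet $q$.

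\textit{Step 1: the copied string.} Let $j\in C$, and condition on a quiet $q$ and on $f_j=*$. Then $Z_j$ has entropy $\ell-O(1)$ and is independent of $\omega_{U\setminus C}$. The node $u'$ reproduces it with error probability $O(\ell^{-2})$. By~\eqref{cut}, and since $(\theta,\omega_{R\setminus U})$ is independent of $\omega_U$, we get $H(Z_j\mid\lambda_e,\omega_{U\setminus C})=O(1)$. Therefore
\begin{equation}\label{first}
\log|X_e|\;\geq\;H(\lambda_e\mid\omega_{U\setminus C})\;\geq\;\ell-O(1)+H(\lambda_e\mid Z_j,\omega_{U\setminus C}).
\end{equation}
This proves the theorem if $\kappa(e)=1$. So assume $D_e\neq\emptyset$ and $|\Pi_u|\geq2$.

\textit{Step 2: the bits come from the core.} Fix $k$ and consider the set $L_k^\circ$ of Lemma~\ref{witness}(a). None of its nodes is downstream. For $w\in L_k^\circ$ and a root $i$, consider the probability, given $q$, that $F_{w,k}$ changes when $\omega_i$ is resampled from its conditional distribution. Let $\iota_i(w)$ be its maximum over all $q$. It is zero if $i\notin R_w$.

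Suppose that $w,w'\in L_k^\circ$ overlap. Given any $q$, we can change one label in $R_{w'}\setminus R_w$ to achieve $q_{w'}=q_w$. This does not affect the probability for $w$. With the new labels, $F_{w,k}=F_{w',k}$ except with probability $O(\eta)$, both before and after resampling. Hence $\iota_i(w)\leq\iota_i(w')+O(\eta)$. By Lemma~\ref{witness}(a), it follows that $\iota_i(w)=O(\eta)$ for all $i\notin A_k$ and all $w\in L_k^\circ$.

Fix a node $w=w_k\in L_k^\circ$ overlapping $u$. Resample the $\omega_i$ with $i\notin A_k$ one after another, and then fix the most favourable values of the new samples. For every $q$, this gives a function $\hat F_{k,q}$ of $\omega_{A_k}$ alone with
\begin{equation}\label{hatF}
\Pr\big[F_{w,k}\neq\hat F_{k,q}\;\big|\;q\big]=O(\eta).
\end{equation}

\textit{Step 3: the bits form a random string.} Choose $i\in U\setminus A_k$, and condition on a quiet $q$ and on $f_i=k$. The string $\tilde S$ output by $u$ is a function of $\omega_U$ and is within $O(\ell^{-2})$ of uniform. Except with probability $O(\ell^{-2})$, we have $\tilde S(q_w)=F_{w,k}=\hat F_{k,q}$. The event $\tilde S(q_w)=\hat F_{k,q}$ involves only $\omega_U$, so these estimates can be combined for different quiet $q$.

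Since $R_w\not\subseteq U$, there is for each $a\in\mathbb{Z}_\ell$ a quiet $q^a$ with $q^a_w=a$. Define a string $\hat S_k$ by $\hat S_k(a)=\hat F_{k,q^a}$. It is a function of $\omega_{A_k}$. Each of its bits agrees with that of $\tilde S$ except with probability $O(\ell^{-2})$. Consequently,
\begin{equation}\label{table}
H(\hat S_k)\geq\ell-O(1),\qquad\quad\Pr\big[\hat F_{k,q}\neq\hat S_k(q_w)\big]=O(\ell^{-2})\quad\text{for all quiet }q .
\end{equation}
Both statements concern only $\omega_{A_k}$. They remain true if the condition $f_i=k$ is dropped, or replaced by a condition on any other flag outside $A_k$.

\textit{Step 4: the allocation.} Order the roots of $A_k$, and write $\omega_{<i}$ for the variables of those preceding $i$. Conditioning on a quiet $q$ only, put
\[
\alpha_i=I(\hat S_k;\omega_i\mid\omega_{<i})\,/\,H(\hat S_k)\qquad(i\in A_k),
\]
and put $\alpha_i=0$ on the remainder. By the chain rule, $\alpha$ is an allocation. By independence, $I(\hat S_k;\omega_i\mid\omega_J)=I(\hat S_k,\omega_J;\omega_i)$ is non-decreasing in the set $J\not\ni i$. For every $v\in D_e$, we thus have
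\begin{equation}\label{share}
H(\hat S_k\mid\omega_{A_k\setminus C_v})=\sum_{i\in A_k\cap C_v}I(\hat S_k;\omega_i\mid\omega_{<i},\omega_{A_k\setminus C_v})\;\geq\;\alpha(A_k\cap C_v)\,\ell-O(1).
\end{equation}

\textit{Step 5: decoding.} Let $v\in D_e$, $A\in\Pi_u$ and $j\in A\cap C$, and condition on $f_j=*$. Consider a core $A_k\neq A$ and $a\in\mathbb{Z}_\ell$. There is a quiet $q$ with $q_v=q_{w_k}=a$. To obtain it, give the label $a$ to a common root of $v$ and $w_k$ outside $U$ if there is one, and otherwise to one root of each outside $U$; all other labels are $0$. Given this $q$, the estimates~\eqref{hatF} and~\eqref{table} show that
\[
F_{v,k}=F_{w_k,k}=\hat F_{k,q}=\hat S_k(a)
\]
except with probability $O(\ell^{-2})$. Fixing the most favourable value of $(\theta,\omega_{R\setminus U})$ in~\eqref{cut}, we can guess $\hat S_k(a)$ from $\lambda_e$ and $\omega_{U\setminus C_v}$ with this error. Doing so for every $a$ gives $H(\hat S_k\mid\lambda_e,\omega_{U\setminus C_v})=O(1)$.

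The distribution of $\omega_U$ is now the one used in~\eqref{first}. Since $C_v\subseteq C$ and $j\in A$, and since the cores are disjoint,
\[
H(\lambda_e\mid Z_j,\omega_{U\setminus C})\;\geq\;H(\lambda_e\mid\omega_A,\omega_{U\setminus C_v})\;\geq\sum_{k:\,A_k\neq A}H(\hat S_k\mid\omega_{A_k\setminus C_v})-O(1).
\]
The condition $f_j=*$ does not affect the terms of this sum. Hence~\eqref{first} and~\eqref{share} give
\[
\log|X_e|\geq\big(1+\alpha(C_v\setminus A)\big)\,\ell-O(1).
\]
The allocation $\alpha$ does not depend on $v$ or $A$. Maximizing over them completes the proof.
\end{proof}

\begin{rem}
On multitrees, the exponents are also optimal for exact models in terms of the support. There $C_v=U$, so one fixed root $j$ serves for every $\alpha$: take it in the remainder, or arbitrarily if there is none. The proof then works if only $j$ may raise the flag $*$. In that case no joint outcome displays two different strings, and $2^\ell\leq|\supp P|=O(\ell^r2^\ell)$. So the bound $|\supp P|^{\kappa(e)}+1$ of Theorem~\ref{simul} is attained up to logarithmic factors. In a sequential Bell scenario, the memory can therefore need nearly $|\supp P|^2$ states, while $|\supp P|$ values always suffice for a source.
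\end{rem}

\appendix

\section{Uniform mixtures and random boxes}\label{app}

Both lemmas are used only in the proof of Theorem~\ref{upper}. The first is Walker's alias method~\cite{Walker}.

\begin{lem}\label{alias}
A probability distribution on at most $N$ points is the equal mixture of $N$ distributions, each supported on at most two points.
\end{lem}

\begin{proof}
Add points of mass zero until there are $N$. Suppose that $n\geq2$ points with total mass $n/N$ are left. Then one of them has mass at most $1/N$, and another has mass at least $1/N$. Remove the first point, together with enough mass from the second to make up $1/N$. Repeat until one point of mass $1/N$ is left.
\end{proof}

The second iterates the standard tail bound for sampling without replacement~\cite{Hoeff}.

\begin{lem}\label{boxes}
Let $S\subseteq T=T_1\times\cdots\times T_m$ have density $\rho$, and let each $T_k$ be partitioned into blocks of size $\beta_k$. Apply independent uniformly random permutations of the $T_k$ to $S$. For every $z>0$, with probability at least $1-m|T|\exp(-z)$, every product of blocks contains at most
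\[
2^m\beta_1\cdots\beta_m\Big(\rho+z\sum_k\beta_k^{-1}\Big)
\]
points of the permuted set.
\end{lem}

\begin{proof}
We may permute the blocks instead of $S$. Each block $B\subseteq T_k$ is then a uniform subset of size $\beta_k$. Let $g:T_k\to[0,1]$ have mean $\bar g$. Maclaurin's inequality and $\exp(g)\leq1+2g$ give
\[
\mathbb{E}\prod_{t\in B}\exp(g(t))\leq(1+2\bar g)^{\beta_k}\leq\exp(2\beta_k\bar g).
\]
By Markov's inequality, the mean of $g$ on $B$ is at most $2\bar g+z/\beta_k$, except with probability $\exp(-z)$.

Let $g_k(t_{k+1},\ldots,t_m)$ be the mean of the indicator function of $S$ over the first $k$ coordinates, so that $g_m=\rho$. These functions are not random. Apply the estimate to every function $g_{k-1}(\cdot,t_{k+1},\ldots,t_m)$ and every block of $T_k$, which makes at most $m|T|$ events. Suppose that none fails, and take blocks $B_1,\ldots,B_m$. The means $h_k$ of $g_k$ over $B_{k+1}\times\cdots\times B_m$ satisfy $h_{k-1}\leq2h_k+z/\beta_k$ and $h_m=\rho$. Hence $h_0\leq2^m(\rho+z\sum_k\beta_k^{-1})$, and $h_0$ is the density of $S$ in $B_1\times\cdots\times B_m$.
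\end{proof}

\begin{thebibliography}{99}

\bibitem{Fri2}
Tobias Fritz. Beyond Bell's theorem II: Scenarios with arbitrary causal structure. \textit{Commun. Math. Phys.}, 341:391--434, 2016. arXiv:1404.4812.

\bibitem{RGW}
Denis Rosset, Nicolas Gisin, and Elie Wolfe. Universal bound on the cardinality of local hidden variables in networks. \textit{Quantum Inf. Comput.}, 18:910--926, 2018. arXiv:1709.00707.

\bibitem{Fraser}
Thomas C. Fraser. A combinatorial solution to causal compatibility. \textit{J. Causal Inference}, 8:22--53, 2020. arXiv:1902.07091.

\bibitem{ZTB}
Junzhe Zhang, Jin Tian, and Elias Bareinboim. Partial counterfactual identification from observational and experimental data. In \textit{Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem{UZAS}
Yukari Uchibori, Alice Zheng, Anurag Anshu, and Jamie Sikora. Randomness compression in communication networks, 2026. arXiv:2603.13197.

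\bibitem{ZWS}
Beata Zjawin, Elie Wolfe, and Robert W. Spekkens. Restricted hidden cardinality constraints in causal models, 2021. arXiv:2109.05656.

\bibitem{BFK}
Costantino Budroni, Gabriel Fagundes, and Matthias Kleinmann. Memory cost of temporal correlations. \textit{New J. Phys.}, 21:093018, 2019. arXiv:1902.06517.

\bibitem{GWCAN}
Rodrigo Gallego, Lars Erik W\"urflinger, Rafael Chaves, Antonio Ac\'in, and Miguel Navascu\'es. Nonlocality in sequential correlation scenarios. \textit{New J. Phys.}, 16:033037, 2014.

\bibitem{HLP}
Joe Henson, Raymond Lal, and Matthew F. Pusey. Theory-independent limits on correlations from generalised Bayesian networks. \textit{New J. Phys.}, 16:113043, 2014.

\bibitem{Evans}
Robin J. Evans. Graphs for margins of Bayesian networks. \textit{Scand. J. Stat.}, 43:625--648, 2016. arXiv:1408.1809.

\bibitem{AWS}
Marina Maciel Ansanelli, Elie Wolfe, and Robert W. Spekkens. The observational partial order of causal structures with latent variables, 2025. arXiv:2502.07891.

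\bibitem{Wits}
Hans S. Witsenhausen. The zero-error side information problem and chromatic numbers. \textit{IEEE Trans. Inf. Theory}, 22:592--593, 1976.

\bibitem{Fri1}
Tobias Fritz. Beyond Bell's theorem: Correlation scenarios. \textit{New J. Phys.}, 14:103001, 2012.

\bibitem{KNR}
Ilan Kremer, Noam Nisan, and Dana Ron. On randomized one-round communication complexity. \textit{Comput. Complexity}, 8:21--49, 1999.

\bibitem{BBJK}
Ziv Bar-Yossef, Yitzhak Birk, T. S. Jayram, and Tomer Kol. Index coding with side information. \textit{IEEE Trans. Inf. Theory}, 57:1479--1494, 2011.

\bibitem{Walker}
Alastair J. Walker. An efficient method for generating discrete random variables with general distributions. \textit{ACM Trans. Math. Software}, 3:253--256, 1977.

\bibitem{Hoeff}
Wassily Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

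\end{thebibliography}

\end{document}
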